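# Straightening continuous functions at Morse regular points by adding squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point is Morse regular from below for a continuous function if a neighbourhood of it can be pushed continuously downhill. Every point of positive weak slope has this property. Ioffe and Lewis characterized such points for definable functions of two variables. We give a normal form for arbitrary continuous functions $f:\mathbf R^n\to\mathbf R$. If $n\ge5$, then $x$ is Morse regular from below if and only if $f(u)+y^2$ is one of the coordinates of a topological chart around $(x,0)$. If $n\le4$, the same holds with $6-n$ added squares. For every $n\ge4$ the statement fails with no added square. For coercive functions, after adding the same squares, sublevel sets keep their homeomorphism type across a noncritical interval, and a function with a single critical point becomes a constant plus a sum of squares of global continuous coordinates. We also extend the criteria of Ioffe and Lewis for definable and piecewise affine functions to all dimensions.

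**Keywords:** nonsmooth critical point; Morse regularity; weak slope; topological submersion

**AMS Subject Classifications:** 49J52; 58E05; 57N15; 57P05

## 1. Regular points and ordinary points

In what follows $f:\mathbf R^n\to\mathbf R$ is continuous, as are all maps. We use the maximum norm, with open balls $B_\delta(x)$. The closed unit ball of $\mathbf R^{j}$ is $D^{j}$, and its boundary is $S^{j-1}$. Manifolds are topological, and have no boundary unless we say otherwise.

The first definition comes from the metric critical point theory of Degiovanni–Marzocchi [10], Katriel [18] and Ioffe–Schwartzman [17]. The terminology is that of Ioffe and Lewis [16].

**Definition 1.1** The point $x$ is *Morse regular from below* if there are $\delta,\sigma>0$ and a map $\phi:B_\delta(x)\times[0,\delta]\to\mathbf R^n$ with
$$\phi(u,0)=u,\qquad f(\phi(u,t))\le f(u)-\sigma t .$$
It is *deformationally regular from below* (equivalently, has positive weak slope) if we can also arrange $\|\phi(u,t)-u\|\le t$.

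We shorten "Morse regular from below" to *regular*, and call all other points *critical*. Regular points form an open set. When no bound on $\|\phi(u,t)-u\|$ is required, we take $\sigma=1$.

A more rigid notion goes back to Morse [22].

**Definition 1.2** The point $x$ is *ordinary* if some homeomorphism from a neighbourhood of $x$ onto an open subset of $\mathbf R^n$ has $f$ as its last component.

For a $C^1$ function, a point with nonzero gradient is ordinary. This is why classical Morse theory describes level sets up to homeomorphism. The nonsmooth theory starts from Definition 1.1 instead, and its conclusions concern homotopy type (see [5], for example). Our purpose is to recover the chart from the deformation. Write
$$f_k(u,y)=f(u)+y_1^2+\dots+y_k^2\qquad(u\in\mathbf R^n,\ y\in\mathbf R^k).$$

**Proposition 1.3** (adding squares) *The point $x$ is regular for $f$ if and only if $(x,0)$ is regular for $f_k$. In particular, $x$ is regular for $f$ if $(x,0)$ is ordinary for $f_k$.*

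*Proof* A deformation $\phi$ for $f$ gives the deformation $(\phi(u,t),y)$ for $f_k$. If $\psi$ is a deformation for $f_k$, then the $\mathbf R^n$-component of $\psi((u,0),t)$ is one for $f$, because $f(u)\le f_k(u,y)$. At an ordinary point we obtain a deformation by decreasing the last coordinate of the chart. ■

Our main result, Theorem 4.1, is the converse: *if $k\ge1$, $n+k\ge6$ and $x$ is regular for $f$, then $(x,0)$ is ordinary for $f_k$.* Thus one square suffices when $n\ge5$. The following examples show that it cannot be omitted.

**Example 1.4** (regular $\not\Rightarrow$ ordinary, $n=4$) Bing [1] found a space $X$, not a manifold, for which $X\times\mathbf R$ is homeomorphic to $\mathbf R^4$. Projection to the second factor is a function on $\mathbf R^4$ that is regular everywhere. It is not ordinary everywhere, since its level sets are copies of $X$.

**Example 1.5** (regular $\not\Rightarrow$ ordinary, piecewise linear, $n\ge5$) The sphere $S^{n-1}$ contains a compact contractible piecewise linear $(n-1)$-manifold $W$ whose boundary is not simply connected (Mazur [20] for $n=5$, Newman [23] for $n\ge6$). Triangulate the pair $(S^{n-1},W)$ and subdivide barycentrically. Give $f$ the value $-1$, $0$ or $1$ at a vertex according as it lies inside $W$, on $\partial W$ or outside $W$, and extend linearly over the cones on the simplices.

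The zero set of $f$ is the cone on $\partial W$, which is not a manifold at its vertex. So the origin is not ordinary. However, every point $u$ has arbitrarily small neighbourhoods that meet $\{f<f(u)\}$ in a contractible set. By Theorem 4.4 below, the origin is regular, and even has positive weak slope.

The level set $\{f_1=c\}$ consists of two copies of $\{f\le c\}$ glued along $\{f=c\}$. For Mazur's example, the singularity disappears because the double of $W$ is a sphere. We show that, for $n\ge5$, doubling removes all singularities at regular points, however wild, and does so continuously in $c$.

The closest earlier results concern special classes of functions. Ioffe and Lewis [16] treat definable functions on the plane, by reducing them to piecewise linear ones. Grunert, Kühnel and Rote [15] show that homologically regular points of generic piecewise linear functions are ordinary in dimensions at most four, and use Mazur's manifold to show that this fails in dimension five. Example 1.5 is of the same kind.

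In geometric topology, Dyer–Hamstrom [11], Chapman–Ferry [4] and Ferry [13] obtain product structures for maps whose fibres are assumed to be manifolds and to vary in a controlled way. Lytchak and Nagano [19] combine such results with manifold recognition under curvature bounds. Doubling is a special case of the sewing of crumpled cubes studied by Cannon, Daverman and others (see [3]). We borrow from these methods. The difficulty here is that Definition 1.1 is one-sided and makes no assumption about level sets.

## 2. Local connectivity of level sets

Homology has integer coefficients, and $\tilde H_{-1}(\emptyset)=\mathbf Z$. We use Alexander duality [29, Chapter 6] in the following form. If $C\subset\mathbf R^m$ is closed and $B$ is an open ball, then
$$\tilde H_j(B\setminus C)\cong H_c^{m-j-1}(B\cap C)\qquad(j\ge-1),\tag{1}$$
naturally with respect to inclusions of balls. Here $H^*_c$ is Alexander–Spanier cohomology with compact supports.

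Let $g:\mathbf R^m\to\mathbf R$ be continuous. We consider three families of sets $g^{-1}(J)$, with $J$ a nonempty open interval: the *lower sets* $\{g<b\}$, the *upper sets* $\{g>a\}$, and the *slabs* $\{a<g<b\}$.

**Definition 2.1** One of these families is *equi-$k$-connected at $p$* if for each $\epsilon>0$ there is $\delta\in(0,\epsilon]$ with the following property. For every interval $J$ of the given type that meets $(g(p)-\delta,g(p)+\delta)$, and for $-1\le j\le k$, each map
$$S^j\to g^{-1}(J)\cap B_\delta(p)\quad\text{extends to a map}\quad D^{j+1}\to g^{-1}(J)\cap B_\epsilon(p).$$
The family is *equi-acyclic at $p$* if, with the same quantifiers, the inclusion of the first set in the second is zero on $\tilde H_j$ for all $j\ge-1$.

In both cases, the condition for $j=-1$ says that the larger set is nonempty. Equi-acyclicity implies equi-$0$-connectedness. If either property holds at all points of a compact set, a finite covering argument lets us choose $\delta$ independently of the point.

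**Lemma 2.2** (consequences of descent) *Suppose $p$ is regular for $g$. Then the lower sets are equi-$k$-connected at $p$ for every $k$, and all three families are equi-acyclic at $p$.*

*Proof* Assume $g(p)=0$, and centre all balls at $p$. Given $\epsilon$, choose $r\in(0,\epsilon/2)$ and $t>0$ so that the deformation satisfies $\|\phi(u,s)-u\|<r/2$ on $\bar B_r\times[0,t]$. Choose $\delta<\min\{r,t\}/2$ so that $|g|<t/2$ on $B_\delta$.

Let $b>-\delta$. Then $\phi(\cdot,t)$ maps the whole ball $B_\delta$ into $\{g<b\}\cap B_\epsilon$. Within this set, $\phi$ deforms the inclusion of $\{g<b\}\cap B_\delta$ to the restriction of $\phi(\cdot,t)$. The inclusion is therefore null-homotopic. This proves both claims for lower sets.

Let $a<\delta$ and $C=\{g\le a\}\cap\bar B_\epsilon$. Consider the inclusion of compact pairs
$$(C\cap\bar B_r,\ C\cap\partial B_r)\to(C,\ C\setminus B_\delta).$$
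The maps $\phi(\cdot,s)$ form a homotopy of this inclusion through maps of pairs. At $s=t$ the values of $g$ are at most $a-t<-t/2$, so the image lies in $C\setminus B_\delta$. The inclusion thus induces zero in cohomology. The induced homomorphism is the natural one
$$H_c^*(C\cap B_\delta)\to H_c^*(C\cap B_r),$$
so (1) gives the claim for upper sets.

Finally, if $a<b$, the open sets $\{g<b\}$ and $\{g>a\}$ cover any ball $B$. The Mayer–Vietoris sequence gives a natural isomorphism
$$\tilde H_j(\{a<g<b\}\cap B)\cong\tilde H_j(\{g<b\}\cap B)\oplus\tilde H_j(\{g>a\}\cap B),$$
and the claim for slabs follows. ■

Duality gives no control of fundamental groups. The extra variable supplies it. From now on put
$$F(u,y)=f(u)+|y|\qquad(u\in\mathbf R^n,\ y\in\mathbf R).$$
Since $F(u,y|y|)=f_1(u,y)$, the functions $F$ and $f_1$ differ by a homeomorphism.

**Lemma 2.3** (slabs of the doubled function) *If $u_0$ is regular for $f$, then the slabs of $F$ are equi-$k$-connected at $(u_0,y_0)$ for every $y_0$ and every $k$.*

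*Proof* If $y_0\ne0$, then $(u,F)$ is a chart, and the claim is clear. So let $p=(u_0,0)$ and assume $f(u_0)=0$. The point $p$ is regular for $F$. By Lemma 2.2, the slabs are equi-acyclic at $p$.

We first treat loops. Given $\epsilon$, choose $r<\epsilon/2$ with $|f|<\epsilon/2$ on $B_r(u_0)$. We shall take $\delta<r$ so small that $|F|<\epsilon/2$ on $B_\delta(p)$. After intersecting $J$ with $(-\epsilon/2,\epsilon/2)$, we may then assume $J=(a,b)\subset(-\epsilon/2,\epsilon/2)$. For $s\le r$ put
$$S(s)=\{(u,y):u\in B_s(u_0),\ a<F(u,y)<b\}\subset B_\epsilon(p).$$
This is the union of the two open sets
$$S^\pm(s)=\{(u,y)\in S(s):\ \pm y>0\ \text{ or }\ f(u)>a\}.$$
Forgetting $y$ gives surjections
$$S^\pm(s)\to\{f<b\}\cap B_s(u_0),\qquad S^+(s)\cap S^-(s)\to\{a<f<b\}\cap B_s(u_0)$$
whose fibres are open intervals. These are homotopy equivalences: a partition of unity gives a section, onto which we deform linearly.

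Apply Lemma 2.2 to $f$. It gives $\delta<r'<r$ such that, whenever $J$ meets $(-\delta,\delta)$, loops in $S^\pm(r')$ contract in $S^\pm(r)$, and any two points of $S^+(\delta)\cap S^-(\delta)$ are joined by a path in $S^+(r')\cap S^-(r')$.

A loop in $S(\delta)$ either lies in one of the sets $S^\pm(\delta)$, or splits into finitely many paths, each lying in one of them and having its ends in their intersection. Join these ends to a common base point in $S^+(r')\cap S^-(r')$. The loop becomes a product of loops in $S^+(r')$ and $S^-(r')$, so it contracts in $S(r)$. This proves the case $k=1$.

The remaining cases follow by the usual local Hurewicz argument. Let $k\ge2$, assume the case $k-1$, and work in one slab. A map $\alpha$ of $S^k$ into a sufficiently small ball is null-homologous in a compact polyhedron $L$ lying in the slab and in a prescribed small ball. Using $k$ further nested balls, we extend the inclusion of $L$, one skeleton at a time, over the cone on its $(k-1)$-skeleton, with values in the slab and in $B_\epsilon(p)$. The union of $L$ and this cone is $(k-1)$-connected, so $\alpha$ contracts there by the Hurewicz theorem. None of the radii depends on $J$. ■

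To pass from open sets to exact levels, we use a selection theorem. A family of subsets of a space $Y$ is *equi-$LC^k$* if every neighbourhood $U$ of a point of their union contains a neighbourhood $U'$ of that point such that, for every member $L$ and $0\le j\le k$, each map $S^j\to L\cap U'$ contracts in $L\cap U$.

**Theorem 2.4** (Michael [21, Theorem 1.2]) *Let $Z$ be a metric space of dimension at most $k+1$, and let $Y$ be completely metrizable. Consider a lower semicontinuous set-valued mapping from $Z$ to $Y$ whose values are nonempty, closed and equi-$LC^k$. Then any continuous selection on a closed subset of $Z$ extends to a continuous selection on a neighbourhood of that subset.*

**Lemma 2.5** (moving between levels) *Suppose the slabs of $g:\mathbf R^m\to\mathbf R$ are equi-$m$-connected at all points near $p_0$. Then there is a map $R$ from a neighbourhood of $(p_0,g(p_0))$ in $\mathbf R^m\times\mathbf R$ to $\mathbf R^m$ with*
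$$R(p,g(p))=p,\qquad g(R(p,c))=c.\tag{2}$$
*If the hypothesis holds for lower sets instead, the conclusion holds with $g(R(p,c))\le c$.*

*Proof* Put $I_c=\{c\}$ in the first case and $I_c=(-\infty,c]$ in the second. Let $K$ be a closed ball around $p_0$ on which the hypothesis holds. We claim that for each $\epsilon>0$ there is $\delta>0$ with the following property.

> Let $(Z,Z_0)$ be a compact polyhedral pair of dimension at most $m+1$, let $c\in\mathbf R$, and let $\eta>0$. Suppose $h:Z\to K$ satisfies $\operatorname{dist}(g\circ h,I_c)<\delta$ on $Z$ and $g\circ h\in I_c$ on $Z_0$. Then some map $h'$ within $\epsilon$ of $h$ agrees with $h$ on $Z_0$ and satisfies $\operatorname{dist}(g\circ h',I_c)<\eta$.

Put $\epsilon_{m+1}=\epsilon/2$. For $j=m+1,\dots,0$, choose $\epsilon_{j-1}$ so that Definition 2.1 holds throughout $K$ with the radii $2\epsilon_{j-1}\le\epsilon_j$. Set $\delta=\epsilon_{-1}$ and $J=I_c+(-\eta,\eta)$. Triangulate the pair so that each simplex $\Delta$ has $\operatorname{diam}h(\Delta)<\delta$, and pick $p_\Delta\in h(\Delta)$.

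Keep $h$ on $Z_0$. On the other simplices define $h'$ by induction on $j=\dim\Delta$, so that
$$h'(\Delta)\subset g^{-1}(J)\cap B_{\epsilon_j}(p_\Delta).$$
This is possible because $\partial\Delta$ is already mapped into $g^{-1}(J)\cap B_{2\epsilon_{j-1}}(p_\Delta)$, and $J$ meets $(g(p_\Delta)-\delta,g(p_\Delta)+\delta)$. The claim follows.

Now suppose $h(Z)$ is at distance more than $\epsilon$ from the complement of $K$. Let $\delta_i\downarrow0$ correspond to $2^{-i}\epsilon$ in the claim. Starting with error less than $\delta_1$, apply the claim repeatedly, taking $\eta=\delta_{i+1}$ at the $i$th step. The maps converge uniformly. Their limit is within $\epsilon$ of $h$, agrees with $h$ on $Z_0$, and takes values in $g^{-1}(I_c)$.

Consider the relatively closed subsets $L_c=g^{-1}(I_c)\cap\operatorname{int}K$ of $\operatorname{int}K$. Taking $Z$ to be a point shows that $c\mapsto L_c$ is lower semicontinuous, with nonempty values for $c$ near $g(p_0)$. Taking $(Z,Z_0)=(D^{j+1},S^j)$, with $h$ the linear cone on a small sphere in $L_c$, shows that the family is equi-$LC^m$. Apply Theorem 2.4 to $(p,c)\mapsto L_c$ near $(p_0,g(p_0))$, starting from the selection $(p,g(p))\mapsto p$ on the graph of $g$. ■

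We need one more fact about the level sets of $f$ itself, which need not be manifolds.

**Lemma 2.6** (graphs in a level set) *Let $n\ge4$, let $V$ be an open set of regular points of $f$, and let $\Sigma=\{u\in V:f(u)=c\}$. Let $A\subset\Sigma$ and $K\subset V$ be compact, with $\dim A\le1$. For each $\epsilon>0$ there is $\delta>0$ such that any map $v:\Gamma\to K$ of a finite graph with $|f\circ v-c|<\delta$ is within $2\epsilon$ of a map $w:\Gamma\to\Sigma\setminus A$ with $\dim w(\Gamma)\le1$.*

*Proof* We may assume $B_\epsilon(p)\subset V$ for all $p\in K$. By (1), for any ball $B$ the set $B\setminus A$ is connected and has $H_1=0$. By Lemma 2.2, each point of $\Sigma$ lies in the closures of both $\{f<c\}$ and $\{f>c\}$.

The same lemma gives $r\in(0,\epsilon]$ such that, if $p\in K$ and $|f(p)-c|<r$, then $\{f>c\}\cap B_r(p)$ lies in one component $E^+$ of $\{f>c\}\cap B_\epsilon(p)$. Likewise $\{f<c\}\cap B_r(p)$ lies in one component $E^-$ of $\{f<c\}\cap B_\epsilon(p)$.

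Put $G=B_\epsilon(p)\setminus A$. We claim that any two points $q_0,q_1\in\Sigma\cap G\cap B_r(p)$ lie in one quasi-component of $\Sigma\cap G$. Otherwise there is a map $\lambda:G\to[0,1]$ taking only the values $0$ and $1$ on $\Sigma\cap G$, with $\lambda(q_0)=0$ and $\lambda(q_1)=1$. The function equal to $e^{i\pi\lambda}$ where $f\ge c$ and to $e^{-i\pi\lambda}$ where $f\le c$ is continuous on $G$. Since $H_1(G)=0$, it has the form $e^{i\pi\mu}$ with $\mu$ continuous and real.

Now $\mu-\lambda$ is constant on the connected set $E^+\cup\{q_0,q_1\}$, and $\mu+\lambda$ is constant on $E^-\cup\{q_0,q_1\}$. Hence $\mu(q_1)-\mu(q_0)$ equals both $1$ and $-1$. This proves the claim.

The case $A=\emptyset$, with $K$ any point of $\Sigma$, shows that quasi-components of open subsets of $\Sigma$ are open. They are therefore components, and $\Sigma$ is locally connected. Being also locally compact and metric, $\Sigma$ has arcwise connected open components of open subsets. So $q_0$ and $q_1$, if distinct, are joined by an arc in $\Sigma\cap G$.

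Finally, use Lemma 2.2 to choose $\delta<r$ so that $B_{r/2}(p)$ meets both $\{f<c\}$ and $\{f>c\}$ whenever $p\in K$ and $|f(p)-c|<\delta$. The connected set $B_{r/2}(p)\setminus A$ then meets $\Sigma$. Subdivide $\Gamma$ until the images of its edges have diameter less than $r/2$. Move the image of each vertex by less than $r/2$ into $\Sigma\setminus A$, and map each edge to an arc as above, or to a point. The image is a finite union of arcs and points, so it has dimension at most one. ■

## 3. Doubles of sublevel sets

This section proves the result that underlies the normal form.

**Theorem 3.1** (straightening the double) *If $n\ge5$ and $x$ is regular for $f$, then $(x,0)$ is ordinary for $F(u,y)=f(u)+|y|$.*

We shall quote four theorems of geometric topology. In all four, $n\ge5$.

An *ENR homology $n$-manifold* is a retract $X$ of an open subset of a Euclidean space such that $H_*(X,X\setminus\{p\})\cong H_*(\mathbf R^n,\mathbf R^n\setminus\{0\})$ for all $p\in X$. It has the *disjoint discs property* if any two maps $D^2\to X$ can be uniformly approximated by maps with disjoint images.

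**Theorem 3.2** (recognition; Edwards and Quinn [7,8,26], see also [19, Theorem 6.1]) *A connected ENR homology $n$-manifold is a manifold if it has the disjoint discs property and contains a nonempty open subset that is a manifold.*

**Theorem 3.3** (local flatness; Černavskii and Daverman, see [9, Section 7.6]) *Let $X$ be an $n$-manifold that is a closed subset of an open set $N\subset\mathbf R^{n+1}$. Suppose that for each $p\in X$ and each small $\epsilon>0$ there is $\delta>0$ such that loops in $B_\delta(p)\setminus X$ contract in $B_\epsilon(p)\setminus X$. Then, near each point of $X$, the pair $(N,X)$ is homeomorphic to $(\mathbf R^{n+1},\mathbf R^n\times\{0\})$.*

**Theorem 3.4** (thin $h$-cobordisms; Quinn [25, Theorem 2.7]) *Let $U$ be an $n$-manifold with a metric $d$. Let $C\subset U$ be compact, with a compact neighbourhood $C'$, and let $\epsilon>0$. There is $\delta>0$ with the following property.*

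*Let $W$ be an $(n+1)$-manifold with boundary $U\sqcup U'$, and let $\rho:W\to U$ be a proper retraction. Suppose $\rho^{-1}(C')$ can be deformed within $W$ into $U$, and also into $U'$, in each case fixing the points already there, along paths whose $\rho$-images have diameter less than $\delta$. Then there is an embedding $\theta:C\times[0,1]\to W$ with*
$$\theta(q,0)=q,\qquad\theta(q,1)\in U',\qquad d(\rho(\theta(q,s)),q)<\epsilon.$$

This is a special case of Quinn's theorem. His hypothesis of $(\delta,1)$-connectedness follows, for a retraction, from the first deformation and homotopy extension.

**Theorem 3.5** (small isotopies; Edwards–Kirby [12, Theorem 5.1]) *Let $0<s<s'$ and $\gamma>0$. If an embedding $s'D^n\to\mathbf R^n$ is sufficiently close to the inclusion, then its restriction to $sD^n$ is joined to the inclusion by a path of embeddings $sD^n\to\mathbf R^n$, all within $\gamma$ of the inclusion.*

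*Proof of Theorem 3.1* Lemmas 2.3 and 2.5 give a map $R$ satisfying (2) for $F$. Choose a ball $N=V\times(-r,r)$ around $(x,0)$ so small that $R$ is defined on $N\times F(N)$, and a deformation $\phi$ for $f$ is defined on $V$. By (2), $F$ is open on $N$, so $F(N)$ is an open interval. For $c\in F(N)$ put
$$X_c=\{q\in N:F(q)=c\}.$$

Steps 1 and 2 show that each $X_c$ is a manifold. Steps 3–5 choose charts for these manifolds continuously in $c$, by a local version of the method of Dyer and Hamstrom [11]; compare [4,13].

*Step 1: $X_c$ is an ENR homology $n$-manifold.* The map $R(\cdot,c)$ retracts the open set $\{q\in N:R(q,c)\in N\}$ onto $X_c$.

We compute local homology as Raymond does for fibrations [27]. Fix $p\in X_c$. For $q\in N$ near $p$, and $(z,t)\in X_c\times\mathbf R$ near $(p,c)$, define
$$\Phi(q)=(R(q,c),F(q)),\qquad\Psi(z,t)=R(z,t).$$
By (2), $\Phi(q)=(p,c)$ exactly when $q=p$, and $\Psi(z,t)=p$ exactly when $(z,t)=(p,c)$. For $s\in[0,1]$, the maps
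$$q\mapsto R\big(R(q,(1-s)c+sF(q)),\,F(q)\big),$$
$$(z,t)\mapsto\big(R(R(z,(1-s)t+sc),\,c),\ t\big)$$
are defined near the respective base points and fix them. They join $\Psi\Phi$ and $\Phi\Psi$ to the identity. They preserve levels and are the identity on level $c$, so they send no other point to the base point.

By excision, $\Phi$ and $\Psi$ induce inverse isomorphisms on local homology. Hence
$$H_j(X_c,X_c\setminus\{p\})\cong H_{j+1}\big(X_c\times\mathbf R,\ (X_c\times\mathbf R)\setminus\{(p,c)\}\big)\cong H_{j+1}(N,N\setminus\{p\}).$$

*Step 2: $X_c$ is a manifold.* Let $\Sigma=\{u\in V:f(u)=c\}$. The set $X_c^\circ=X_c\setminus(\Sigma\times\{0\})$ consists of two graphs over an open subset of $\mathbf R^n$, so it is a manifold. It is dense in $X_c$, because $\Sigma$ lies in the closure of $\{f<c\}$. The components of $X_c$ are open. By Theorem 3.2, it is enough to verify the disjoint discs property.

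Let $A\subset\Sigma$ be compact with $\dim A\le1$. We first approximate an arbitrary map $\alpha=(v,y):D^2\to X_c$ by one whose image meets $\Sigma\times\{0\}$ in a compact set of dimension at most one, disjoint from $A\times\{0\}$.

Given a small $\epsilon>0$, take $\delta\le\epsilon$ from Lemma 2.6, with $K=v(D^2)$. Choose a piecewise linear function $\lambda$ on $D^2$ with $|\lambda-y|<\delta$ that vanishes at no vertex of its triangulation. Then $\Gamma=\lambda^{-1}(0)$ is a finite graph, and on it $|f\circ v-c|=|y|<\delta$. The lemma gives $w:\Gamma\to\Sigma\setminus A$. By Tietze's theorem, $w$ extends to a map $\tilde v:D^2\to\mathbf R^n$ within $2\epsilon$ of $v$. Define
$$v'(z)=\phi\big(\tilde v(z),\ \max\{f(\tilde v(z))-c,0\}+\epsilon|\lambda(z)|\big).$$
Then $v'=w$ on $\Gamma$, and $f\circ v'<c$ off $\Gamma$. Consequently
$$\alpha'(z)=\big(v'(z),\ \operatorname{sgn}\lambda(z)\cdot(c-f(v'(z)))\big)$$
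is continuous, satisfies $F\circ\alpha'=c$, and has image meeting $\Sigma\times\{0\}$ exactly in $w(\Gamma)\times\{0\}$.

As $\epsilon\to0$, we have $v'\to v$ and $c-f\circ v'\to|y|$ uniformly. Moreover $|y|<\delta$ wherever $\lambda$ and $y$ have different signs. So $\alpha'\to\alpha$ uniformly, and $\alpha'$ takes values in $X_c$ for small $\epsilon$.

Now consider two discs. Apply this construction to the first with $A=\emptyset$. Apply it to the second with $A$ equal to the set $w(\Gamma)$ obtained for the first. The new images meet only in a compact subset $E$ of $X_c^\circ$.

In each disc, choose a compact polyhedral neighbourhood of the preimage of $E$ that maps into $X_c^\circ$. Since $n\ge5$, general position in $\mathbf R^n$ gives arbitrarily small perturbations, taking place in $X_c^\circ$, that make the images of these neighbourhoods disjoint. The image of the rest of each disc is at positive distance from the other disc, so small perturbations create no new intersections. This proves the disjoint discs property.

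*Step 3: an embedded $n$-disc can be moved to nearby levels.* We claim that any embedding $e:D^n\to X_c$ is within any prescribed distance of an embedding $D^n\to X_{c'}$, for all $c'$ sufficiently near $c$.

A small loop near $X_c$ that misses $X_c$ lies in one of the slabs $\{c-1<F<c\}$ and $\{c<F<c+1\}$. By Lemma 2.3 and Theorem 3.3, every $X_c$ is locally flat. Since $F$ is open, $F-c$ has opposite signs on the two local sides. Thus, for $c'\ne c$, the part of $N$ where $F$ lies in the closed interval $I$ between $c$ and $c'$ is a manifold with boundary $X_c\sqcup X_{c'}$.

Let $C=e(D^n)$, and let $C'$ be a compact neighbourhood of $C$ in $X_c$. Let $U\supset C'$ be open and relatively compact in $X_c$. Take a closed ball $Q\subset N$ with $\bar U\subset\operatorname{int}Q$, and put
$$W=\{q\in\operatorname{int}Q:\ F(q)\in I,\ R(q,c)\in U\},\qquad\rho=R(\cdot,c).$$
This is a manifold with boundary $U\sqcup(W\cap X_{c'})$, and $\rho$ retracts it onto $U$. By (2) and uniform continuity,
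$$\sup\{\|R(q,t)-q\|:\ q\in Q,\ F(q)\in I,\ t\in I\}\to0\quad\text{as }c'\to c.\tag{3}$$
So, for $c'$ near $c$, no point $q\in\partial Q$ has $F(q)\in I$ and $R(q,c)\in U$. Hence $\rho$ is proper.

Again by (3), for $q\in\rho^{-1}(C')$ the paths
$$s\mapsto R(q,(1-s)F(q)+sc),\qquad s\mapsto R(q,(1-s)F(q)+sc')$$
stay in $W$ when $c'$ is near $c$, and the diameters of their $\rho$-images tend to zero uniformly. Theorem 3.4 therefore applies, for any given $\epsilon$. For $c'$ near $c$, the embedding $z\mapsto\theta(e(z),1)$ into $X_{c'}$ is within $2\epsilon$ of $e$.

*Step 4: nearby discs in one level are isotopic.* Let $Y$ be the space of embeddings $D^n\to N$ with the uniform metric. It is a $G_\delta$ subset of $C(D^n,\mathbf R^{n+1})$, so it is completely metrizable. The sets
$$Y_c=\{e\in Y:F\circ e=c\}$$
are nonempty and closed in $Y$. By Step 3, $c\mapsto Y_c$ is lower semicontinuous. We show that the family is equi-$LC^0$.

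Fix $e\in Y_c$ and $\epsilon>0$. Choose $\gamma\in(0,1/2)$ so that $\|e(z)-e(z')\|<\epsilon$ whenever $\|z-z'\|\le3\gamma$. Put $s=1-2\gamma$ and $s'=1-\gamma$. Suppose $e_1,e_2\in Y_{c'}$ are within $\delta$ of $e$. Note that $c'\to c$ as $\delta\to0$.

Join $e_1(0)$ to $e_2(0)$ in $X_{c'}$ by applying $R(\cdot,c')$ to the segment between them. The union of this path and $e_2(s'D^n)$ is connected. For small $\delta$ it is close to $e(s'D^n)$, so it misses $e_1(S^{n-1})$. By invariance of domain, $e_1(\operatorname{int}D^n)$ is open in $X_{c'}$, and its frontier lies in $e_1(S^{n-1})$. It follows that $e_2(s'D^n)\subset e_1(\operatorname{int}D^n)$.

The embedding $h=e_1^{-1}\circ e_2$ of $s'D^n$ satisfies $\|e(h(z))-e(z)\|<2\delta$. As $e^{-1}$ is uniformly continuous, $h$ is close to the inclusion when $\delta$ is small. Theorem 3.5 gives a path of embeddings $h_\tau:sD^n\to D^n$ from the inclusion to the restriction of $h$, all within $\gamma$ of the inclusion.

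The embeddings $z\mapsto e_1(h_\tau(sz))$ join $z\mapsto e_1(sz)$ to $z\mapsto e_2(sz)$. Radial rescaling joins these to $e_1$ and $e_2$. All three paths lie in $Y_{c'}$ and stay within $\epsilon+\delta$ of $e$, as required.

*Step 5: the chart.* Let $c_0=f(x)$, and choose $e_{c_0}\in Y_{c_0}$ with $e_{c_0}(0)=(x,0)$. Theorem 2.4, with $k=0$, extends this choice to a continuous family $e_c\in Y_c$ for $c$ in an open interval $J$ around $c_0$. The map
$$\operatorname{int}D^n\times J\to\mathbf R^{n+1},\qquad(z,c)\mapsto e_c(z),$$
is continuous and injective. By invariance of domain, it is a homeomorphism onto a neighbourhood of $(x,0)$. The last component of its inverse is $F$. ■

## 4. Main theorems

We can now characterize the regular points of an arbitrary continuous function.

**Theorem 4.1** (normal form at a regular point) *Let $f:\mathbf R^n\to\mathbf R$ be continuous, and let $k\ge1$ satisfy $n+k\ge6$. The following are equivalent.*

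(i) *The point $x$ is Morse regular from below for $f$.*

(ii) *The lower sets of $f$ are equi-$n$-connected at every point near $x$.*

(iii) *The function $f(u)+y_1^2+\dots+y_k^2$ is one of the coordinates of a topological chart around $(x,0)$.*

*In particular, (iii) holds at every point of positive weak slope.*

*Proof* Since regular points form an open set, (i) implies (ii) by Lemma 2.2. If (ii) holds, the second part of Lemma 2.5 gives the deformation $\phi(u,t)=R(u,f(u)-t)$, proving (i).

If (i) holds, then $(x,0)$ is regular for $f_{k-1}$ (where $f_0=f$), a function of at least five variables. Applying Theorem 3.1 to $f_{k-1}$, and substituting $y_k|y_k|$ for the new variable, gives (iii). Finally, (iii) implies (i) by Proposition 1.3. ■

For $n\ge5$, Example 1.5 shows that $k=1$ is optimal, even among piecewise linear functions. For $n\le4$ we do not claim that $6-n$ is optimal. In particular, we do not know whether one square suffices for $n=4$.

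The charts have global consequences. Call $f$ *coercive* if all the sets $\{f\le c\}$ are compact.

**Theorem 4.2** (noncritical intervals) *Let $f$ be continuous and coercive, and let $k\ge1$ satisfy $n+k\ge6$. Suppose the open interval $J$ contains no critical value of $f$. Then there are a compact $(n+k-1)$-manifold $M$, possibly empty, and a homeomorphism*
$$\Theta:M\times J\to f_k^{-1}(J)\quad\text{with}\quad f_k(\Theta(q,c))=c.$$
*The sets $\{f_k\le c\}$, for $c\in J$, are mutually homeomorphic compact manifolds with boundary.*

*Proof* Every point $(u,y)\in f_k^{-1}(J)$ is ordinary. If some $y_i\ne0$, we can replace the coordinate $y_i$ by $f_k$. If $y=0$, Theorem 4.1 applies. Thus $f_k:f_k^{-1}(J)\to J$ is a proper topological submersion with manifold fibres. Such a map is a locally trivial bundle, by Siebenmann [28, Section 6], and a bundle over an interval is trivial. This gives $\Theta$.

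The charts show that each $\{f_k\le c\}$ is a manifold with boundary. Given $c,c'\in J$, take a compactly supported homeomorphism of $J$ sending $c$ to $c'$. Transport it by $\Theta$ and extend by the identity. The result carries $\{f_k\le c\}$ onto $\{f_k\le c'\}$. ■

For smooth functions, results of the following type are due to Grüne, Sontag and Wirth [14]; see [2] for recent work under a Polyak–Łojasiewicz inequality. With the added squares, continuity is enough, and the condition becomes necessary as well as sufficient.

**Theorem 4.3** (functions with one critical point) *Let $f$ be continuous and coercive, and let $k\ge1$ satisfy $n+k\ge6$. Then $f$ has exactly one critical point if and only if there is a homeomorphism $H=(H_1,\dots,H_{n+k})$ of $\mathbf R^{n+k}$ with*
$$f_k=\min f+H_1^2+\dots+H_{n+k}^2 .$$

*Proof* Assume $\min f=0$. Minimizers are critical, so a unique critical point $x$ is the unique minimizer. Theorem 4.2 gives a homeomorphism
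$$\Theta:M\times(0,\infty)\to\mathbf R^{n+k}\setminus\{(x,0)\}.$$
So $M$ is a compact manifold of dimension $n+k-1\ge5$ with the homotopy type of $S^{n+k-1}$. By the topological Poincaré theorem [24], there is a homeomorphism $h$ from $M$ onto the Euclidean unit sphere. Put $H(\Theta(q,c))=\sqrt c\,h(q)$ and $H(x,0)=0$. This is a continuous proper bijection, hence the required homeomorphism.

Conversely, if $H$ exists, then $f_k$ has a unique minimizer $(x,0)$, and all other points are ordinary. By Proposition 1.3, every $u\ne x$ is regular for $f$. ■

For definable functions, the uniformity in Theorem 4.1(ii) is automatic. This yields versions of Theorems 4.1 and 4.2 of [16] in every dimension.

**Theorem 4.4** (definable and piecewise affine functions) *Let $f:\mathbf R^n\to\mathbf R$ be continuous and definable in an o-minimal structure on the real field. Then $x$ is Morse regular from below if and only if, for every $u$ near $x$, the set*
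$$L_\delta(u)=\{v\in B_\delta(u):f(v)<f(u)\}$$
*is nonempty and contractible for all small $\delta>0$ (depending on $u$). If $f$ is piecewise affine, these conditions are also equivalent to deformational regularity from below.*

*Proof* By the local conic structure of definable sets [6], the inclusions $L_\delta(u)\subset L_\epsilon(u)$ are homotopy equivalences for all small $\delta<\epsilon$. At a regular point, the proof of Lemma 2.2 shows that the sets are nonempty and that some such inclusion is null-homotopic. So the condition is necessary.

For sufficiency, we verify Theorem 4.1(ii) at each $u$ near $x$. Assume $f(u)=0$. As in [16], use the triangulation theorem for definable functions [6, Theorem 4.5]. It identifies a neighbourhood of $u$ with a cone $\{sw:0\le s\le1,\ w\in\Lambda\}$ over a finite complex $\Lambda$, where $f(sw)=sf(w)$ and $f$ is affine on the simplices of $\Lambda$. Put
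$$V_r=\{sw:s<r\},\qquad\Lambda_b=\{w\in\Lambda:f(w)<b\}.$$
The sets $V_r\cap\{f<0\}\cong\Lambda_0\times(0,r)$ are interleaved with the sets $L_\delta(u)$. Hence $\Lambda_0$ is contractible.

If $b>0$, then $V_r\cap\{f<b\}$ is star-shaped about $u$. If $b\le0$, it projects onto $\Lambda_{b/r}$ with open intervals as fibres, and so is homotopy equivalent to $\Lambda_{b/r}$. When no vertex value lies in $[b/r,0)$, both $\Lambda_{b/r}$ and $\Lambda_0$ deform linearly onto the subcomplex spanned by the vertices where $f<0$. Thus for each $r$ there is $\eta>0$ such that $V_r\cap\{f<b\}$ is contractible for all $b>-\eta$. This gives (ii).

Finally, let $f$ be affine on the cells of a polyhedral complex. Suppose some regular point is not deformationally regular. Choose such a point $p$ in a relatively open cell of largest possible dimension. Near $p$,
$$f(p+v+w)=f(p)+\ell(v)+g(w),$$
where $v$ is parallel and $w$ orthogonal to the cell, $\ell$ is linear, and $g$ is positively homogeneous. We must have $\ell=0$, since otherwise a translation is a suitable deformation. So $g$ is regular at $0$. By the choice of $p$ and homogeneity, $g$ is deformationally regular at every $w\ne0$.

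After rescaling, we have a deformation $\phi$ for $g$ defined on $B_2(0)$. Composing finitely many local deformations, with times weighted by a partition of unity, gives a map $\chi$ with
$$\|\chi(w,t)-w\|\le t,\qquad g(\chi(w,t))\le g(w)-\sigma t$$
for some $\sigma>0$, all $1/2\le\|w\|\le1$ and all small $t\ge0$. Set $\chi(w,0)=w$ for every $w$.

Choose small continuous functions $a,b\ge0$ on $[0,1]$ such that $a(t)=t$ and $b(t)=0$ near $0$, $a=0$ on $[1/2,1]$, and $a+b>0$ on $(0,1]$. On the compact set $\{\|w\|+t=1,\ t\ge0\}$ put
$$\psi(w,t)=\phi(\chi(w,a(t)),b(t)).$$
For some $\kappa,\sigma'>0$ we have $\|\psi(w,t)-w\|\le\kappa t$ and $g(\psi(w,t))\le g(w)-\sigma't$. Near $t=0$ this follows from the estimates for $\chi$, and elsewhere from compactness. The positively homogeneous extension of $\psi$ is continuous and satisfies the same inequalities. After rescaling time, it shows that $p$ is deformationally regular, a contradiction. ■
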